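# Accelerating Semi-Dual Optimal Transport: Optimal Rates and the Price of Non-Equivalent Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Vacher & Vialard (2023) minimize the semi-dual of quadratic optimal transport by a descent whose successive metrics need not be comparable, and obtain the rates $1/k$ and $(1-1/\kappa)^k$. We ask how much acceleration survives such changes of metric. In their abstract setting, with Hilbertian metrics, the answer is exactly one logarithm: an explicit method converges at rate $1/(k\log k)$, and no randomized method with feasible queries does better. When the Bregman bounds hold only on the feasible set, even this gain disappears. The semi-dual, however, is easier than its Bregman bounds suggest. For smooth potentials we minimize it at Nesterov's rates, with no Legendre transform in the iterations, and we obtain exponential convergence in the unbalanced case too. A matching lower bound shows that the dimension-free minimax error of the balanced problem is $\frac{L^2}{\lambda k}e^{-\Theta(k/\sqrt\kappa)}$ up to constants, so that smoothness is necessary for acceleration.

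## 1. Introduction

Quadratic optimal transport (OT) between two measures $\mu$ and $\nu$ reduces to the search for a single convex potential $f$. The objective of this search is the semi-dual. It extends to unbalanced transport, where an entropy function $\phi$ penalizes the marginals instead of fixing them:
$$J(f)=\langle\phi^*(f-q),\mu\rangle+\langle\phi^*(f^*-q),\nu\rangle,\qquad q(x)=|x|^2/2 .$$
Balanced OT is the case $\phi^*=\mathrm{id}$. Statistical estimators are obtained by minimizing $J$ over a convex class $C$ of regular potentials (Hütter & Rigollet, 2021; Vacher & Vialard, 2023).

To compute these estimators, Vacher & Vialard (2023) bound the Bregman divergence of $J$. In the balanced case, for $\lambda$-strongly convex and $M$-smooth potentials, their Proposition 2.4 gives
$$\frac1{2M}\|f-g\|_g^2\le\Delta_J(f,g)\le\frac1{2\lambda}\|f-g\|_g^2,\qquad \|h\|_g=\|\nabla h\circ\nabla g^*\|_\nu . \tag{1}$$
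When $\nu$ is discrete, two such pseudo-norms generally look at different points, and neither controls the other. The authors prove that gradient descent nevertheless keeps its usual rates, $1/k$ and $(1-1/\kappa)^k$ with $\kappa=M/\lambda$.

With a fixed Hilbert metric, these rates improve to $1/k^2$ and $e^{-k/\sqrt\kappa}$ (Nesterov, 2004). Accelerated variable metric methods such as that of Bonettini et al. (2016) need successive metrics to be comparable, and the accelerated semi-dual solver of Genans (2026) relies on entropic regularization. The known obstructions to acceleration concern a fixed non-Euclidean geometry (Guzmán & Nemirovski, 2015; Dragomir et al., 2022; Aguirre & Ostrovskii, 2026). None of these works covers metrics that are all Euclidean but mutually incomparable.

This article determines what acceleration is possible with such metrics, and what is possible for the semi-dual itself. The three answers differ.

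| Problem | Upper Bregman bound only | Two-sided bounds |
|---|---|---|
| Abstract, upper bound on the whole space | $\Theta(1/(k\log k))$ | factor $1-\Omega(\log\kappa/\kappa)$ per step |
| Abstract, bounds on $C$ only | $\Theta(1/k)$ | factor exactly $1-1/\kappa$ |
| Semi-dual | $\Theta(1/k)$ | factor $1-\Theta(1/\sqrt\kappa)$ |

Every entry has a matching lower bound, except the top right one.

**Assumptions and notations** The measures $\mu,\nu$ are finite, positive and supported in the centered ball $B_R\subset\mathbb R^d$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, $f^*$ for the Legendre transform, and $\Delta_F(x,y)=F(x)-F(y)-\langle DF(y),x-y\rangle$. A pseudo-norm is *Hilbertian* if its square is a quadratic form. The minima of $F$ and $J$ over $C$ are $F^\star$ and $J^\star$. Finally, $H_k=1+\frac12+\dots+\frac1k$ and $[N]=\{1,\dots,N\}$.

## 2. Non-Equivalent Metrics

### 2.1. Setting

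Let $C$ be a convex subset of a Banach space $E$, and let $F$ be convex and Gateaux differentiable on $C$. A Hilbertian pseudo-norm $\|\cdot\|_y$ is attached to each $y\in C$.

**Assumption 2.1.**

- (i) $\Delta_F(x,y)\le\frac\beta2\|x-y\|_y^2$ for all $x,y\in C$.
- (i′) $F$ is convex on $E$, and the same inequality holds for all $x\in E$ and $y\in C$.
- (ii) $\|x-y\|_y^2\le K$ for all $x,y\in C$.
- (iii) $\Delta_F(x,y)\ge\frac\alpha2\|x-y\|_y^2$ for all $x,y\in C$. We then set $\kappa=\beta/\alpha$.

Vacher & Vialard (2023, Theorems 9.1 and 9.2) study the scheme
$$x_{k+1}\in\arg\min_{x\in C}\ \langle DF(x_k),x\rangle+\tfrac\beta2\|x-x_k\|_{x_k}^2 . \tag{2}$$
Its error is at most $2\beta K/(k+1)$ under (i) and (ii). Under (i) and (iii) it is at most $(1-1/\kappa)^k(F(x_0)-F^\star)$. These theorems are stated with inequalities on all of $E$, but their proofs and their application to $J$ use them only on $C$. The distinction turns out to matter. Like these authors, we assume that $F$ and the subproblems attain their minima on $C$.

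**Definition 2.2** (Minimax error)**.** A *method with $k$ queries* knows $E$, $C$ and the constants. It picks $k$ points of $C$, adaptively and possibly at random. At each point $y$ it receives $F(y)$, $DF(y)$ and the whole pseudo-norm $\|\cdot\|_y$. It then outputs $\hat x\in C$. The *minimax error* is the best bound on $\mathbb E[F(\hat x)-F^\star]$ that such methods can guarantee over all finite-dimensional instances with $C$ compact.

### 2.2. A logarithmic acceleration

For $1\le i<j$, set
$$a_{ij}=\frac{i}{6(j-i)},\qquad a_j=\sum_{1\le i<j}a_{ij},$$
so that $a_1=0$. Take $y_0\in C$, and let $y_1$ be the result of one step of (2) from $y_0$. For $j\ge2$, with all sums over $1\le i<j$, define
$$\begin{aligned}z_j&\in\arg\min_{z\in C}\sum_i\Big[(a_i+a_{ij})\langle DF(y_i),z\rangle+\tfrac\beta2\|z-y_i\|_{y_i}^2\Big],\\ y_j&=\frac{a_jz_j+\sum_i a_{ij}^2\,y_i}{a_j+\sum_i a_{ij}^2}.\end{aligned}\tag{3}$$
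Each iteration uses one query and one quadratic minimization over $C$.

**Theorem 2.3** (Upper bound)**.** *Under (i′) and (ii), the iterates (3) satisfy, for all $k\ge3$,*
$$\min_{j<k}F(y_j)-F^\star\le\frac{6\beta K}{k\,(H_k-3/2)} .$$

All proofs are in Section 6. The scheme builds on optimistic online learning (Rakhlin & Sridharan, 2013), which yields Nesterov's rate when the next gradient is predicted by the last one (Wang & Abernethy, 2018; Cutkosky, 2019). Here the error made in predicting by $DF(y_i)$ can be charged only to the metric at $y_i$. We therefore spread the prediction over the whole past, with weights $1/(j-i)$. These weights are not summable while their squares are, and this produces the logarithm. The next result shows that nothing more can be gained.

**Theorem 2.4** (Lower bound)**.** *Under (i′) and (ii), the minimax error with $k\ge3$ queries is at least $\beta K/(64\,kH_k)$.*

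Guzmán & Nemirovski (2015) obtain a lower bound of the same order for smoothness in the $\ell^\infty$ norm, which is not Hilbertian. Our hard functions are smooth for a single Hilbertian pseudo-norm in which $C$ has bounded diameter. The difficulty is that the method does not know this pseudo-norm.

### 2.3. Bounds on the feasible set only

Suppose both Bregman bounds hold on all of $E$. Comparing the growth of $F$ along a ray gives $\alpha\|h\|_y^2\le\beta\|h\|_{y'}^2$, so the metrics are equivalent. Two-sided bounds with non-equivalent metrics must therefore be restricted to a subset, as they are in (1). In that setting (2) cannot be improved at all.

**Theorem 2.5.** *Under (i) and (iii), for $\kappa>1$ and $k\ge1$, the best bound on $\mathbb E[F(\hat x)-F^\star]/(F(x_0)-F^\star)$ that a method with $k$ queries can guarantee from a given $x_0\in C$ is exactly $(1-1/\kappa)^k$.*

For Hessian metrics, the upper bound appears in Karimireddy et al. (2018) and Gower et al. (2019). Section 4 shows that the rate $1/k$ is likewise optimal under (i) and (ii). Section 7 shows that the logarithmic gain reappears in the linear rate under (i′).

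## 3. An Accelerated Algorithm for the Semi-Dual

By Theorem 2.5, the estimates (1) alone cannot yield a faster algorithm. We use instead the origin of the moving metric: the map $\nabla g^*$ ranges in the fixed Hilbert space $L^2(\nu)$.

**Assumption 3.1.**

- (i) $C$ is convex and compact for locally uniform convergence. Its elements are $M$-smooth and $\lambda$-strongly convex, with $M>0$ and $\lambda\ge0$.
- (ii) For $f\in C$ and $y\in\operatorname{supp}\nu$, the supremum defining $f^*(y)$ is attained in $B_r$. We denote by $\nabla f^*(y)$ the maximizer of least norm.
- (iii) In the unbalanced case, $\phi^*$ is differentiable. For $f\in C$, the functions $(\phi^*)'(f-q)$ on $\operatorname{supp}\mu$ and $(\phi^*)'(f^*-q)$ on $\operatorname{supp}\nu$ take values in an interval $[w_-,w_+]\subset(0,\infty)$. On this interval $\phi$ is $C^2$ with $0<\sigma_-\le\phi''\le\sigma_+$.

Condition (ii) follows from (i) when $\lambda>0$. Condition (iii) follows from (i) and (ii) for the Kullback–Leibler entropy.

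For $Z=(v,w,P)\in L^2(\mu)\times L^2(\nu)\times L^2(\nu;\mathbb R^d)$, define
$$\Lambda_f(Z)=\int\big[\phi(v)-v(f-q)\big]d\mu+\int\big[\phi(w)+wq(y)-P^\top y+wf(P/w)\big]d\nu(y)$$
on the closed convex set $\mathcal Z=\{v,w\in[w_-,w_+],\ |P|\le rw\}$. We use the norm
$$\|Z\|^2=\|P\|_\nu^2+\varrho^2\big(\|w\|_\nu^2+\|v\|_\mu^2\big),\qquad\varrho^2=r^2+\frac{w_-\sigma_+}{2M}.$$
In the balanced case we freeze $v=w=1$ and keep only the variable $P$. If moreover $\lambda>0$, one may take $r=\infty$.

**Proposition 3.2.** *The map $f\mapsto\Lambda_f$ is affine, and $J(f)=-\min_{\mathcal Z}\Lambda_f$, with the minimum attained at a point $Z_f$. For $Z,Z'\in\mathcal Z$,*
$$\tfrac\alpha2\|Z'-Z\|^2\le\Delta_{\Lambda_f}(Z',Z)\le\tfrac\beta2\|Z'-Z\|^2 .$$
*In the balanced case $(\alpha,\beta)=(\lambda,M)$. In the unbalanced case $\alpha=\min\big(\frac{\lambda}{2w_+},\frac{\sigma_-}{3\varrho^2}\big)$ and $\beta=\frac{2M}{w_-}$.*

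Max–min formulations over potentials and maps are common in neural OT (Yang & Uhler, 2019; Makkuva et al., 2020). Replacing the map by a momentum $P$ to obtain convexity is the device of Benamou & Brenier (2000).

**The scheme** Define $\zeta\geq0$ by $4\sinh^2\zeta=\alpha/\beta$. Set $A_k=\sinh^2(k\zeta)/\alpha$, or $A_k=k^2/(4\beta)$ if $\alpha=0$. Start from $U_0=Z_0\in\mathcal Z$ and $\psi_0=\frac12\|\cdot-Z_0\|^2$. At step $k$, put $a=A_{k+1}-A_k$ and $V_k=(A_kZ_k+aU_k)/A_{k+1}$. Let $\ell_f$ be the linearization of $\Lambda_f$ at $V_k$, and let $\psi^f=\psi_k+a\ell_f+\frac{a\alpha}2\|\cdot-V_k\|^2$. Then compute
$$\begin{aligned}&f_{k+1}\in\arg\max_{f\in C}\Big\{A_k\ell_f(Z_k)+\min_{\mathcal Z}\psi^f\Big\},&&\psi_{k+1}=\psi^{f_{k+1}},\\ &U_{k+1}=\arg\min_{\mathcal Z}\psi_{k+1},&&Z_{k+1}=(A_kZ_k+aU_{k+1})/A_{k+1}.\end{aligned}\tag{4}$$
The output is the average $\bar f_k=A_k^{-1}\sum_{j=1}^k(A_j-A_{j-1})f_j\in C$.

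**Theorem 3.3.** *Under Assumption 3.1, the iterates (4) are well defined. With $D=\sup_{f\in C}\|Z_f-Z_0\|$, they satisfy*
$$J(\bar f_k)-J^\star\le 2\beta D^2/k^2 .$$
*If $\lambda>0$ and $Z_0=Z_{f_0}$ for some $f_0\in C$, then with $\kappa=\beta/\alpha$ and for all $k\ge4\sqrt\kappa$,*
$$J(\bar f_k)-J^\star\le16\,e^{-0.9k/\sqrt\kappa}\,\big(J(f_0)-J^\star\big).$$

In the balanced case $\kappa=M/\lambda$, so the condition number in Theorem 4.2 of Vacher & Vialard (2023) is replaced by its square root. In the unbalanced case
$$\kappa=\max\Big(\frac{4w_+}{w_-}\frac M\lambda,\ \frac{6Mr^2}{w_-\sigma_-}+\frac{3\sigma_+}{\sigma_-}\Big).$$
Those authors left exponential convergence open in this case, and (4) achieves it. The first bound needs no strong convexity.

The scheme is a dual averaging form of Nesterov's method for minimax problems (Nesterov, 2004, Section 2.3; see also Zhang & Lan, 2022). Our contribution in this section is the reduction that makes it apply to $J$.

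**Cost of an iteration** The minimum over $\mathcal Z$ is a pointwise projection. The maximization in (4) is concave. It involves $f$ only through its values on $\operatorname{supp}\mu$ and its values and gradients at the points $P/w$ of $V_k$. For discrete measures, the reduction to a finite program by convex interpolation (Taylor et al., 2017) thus applies as it does to (2). In the balanced case with $r=\infty$, the objective is affine minus a multiple of $\|\nabla f\circ V_k\|_\nu^2$. This is a subproblem of the same form as (2), with $V_k$ in place of $\nabla f_k^*$.

## 4. Optimal Rates for the Semi-Dual

We now show that, in the balanced case, (2) and (4) together are optimal among dimension-free methods.

**Definition 4.1** (Semi-dual oracle)**.** An instance consists of finitely supported probability measures $\mu,\nu$ on $B_R$, in any dimension, and a class $C=\{f_\theta=\sum_u\theta_uf_u:\theta\in\Theta\}$ indexed by a simplex. Each $f_u$ is $M$-smooth, and $f_u-\lambda q$ is convex and $L$-Lipschitz. The method knows everything except the $f_u$.

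A query is either a map $X:\operatorname{supp}\nu\to B_r$, where $r=(R+L)/\lambda$, or a point $\theta\in\Theta$, in which case $X=\nabla f_\theta^*$. The answer consists of $X$, the values of every $f_u$ on $\operatorname{supp}\mu$, and the values and gradients of every $f_u$ on the range of $X$. The output is a point of $\Theta$.

One query suffices for one iteration of (2) or of (4).

**Theorem 4.2.** *Let $0<\lambda<M$, $\kappa=M/\lambda$ and $k\ge1$. The minimax expected error $\mathcal E_k$ of randomized methods with $k$ queries satisfies, for a universal constant $c$,*
$$\frac{L^2}{2\lambda(k+1)}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k+2}\le\mathcal E_k\le c\,\frac{L^2}{\lambda k}\,e^{-k/(3\sqrt\kappa)} .$$

The upper bound is attained by running (2) and then (4). Letting $M\to\infty$ shows that the rate $1/k$ in Theorem 4.1 of Vacher & Vialard (2023) cannot be improved without smoothness.

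By (1), these instances satisfy Assumption 2.1 (i) and (ii) with $\beta=1/\lambda$ and $K=4L^2$. A query $\theta$ supplies all the information of Definition 2.2. Hence the minimax error under (i) and (ii) is at least $\beta K/(8(k+1))$, and Theorem 2.3 fails if (i′) is weakened to (i).

The hard instances have $\mu=\nu=\delta_0$ in large dimension, so their difficulty lies in the class $C$. The theorem does not exclude faster methods for a specific class or in a fixed dimension.

## 5. Conclusion

Non-equivalent Hilbertian metrics allow exactly a logarithmic acceleration of the rate $1/k$ when the upper Bregman bound is global. They allow none when the bounds hold only on the feasible set. The semi-dual over smooth potentials escapes this obstruction because its max–min form lives in a fixed Hilbert space, in the balanced and unbalanced cases alike. We have counted queries rather than arithmetic operations. We also leave open whether the rate of Proposition 7.1 is optimal.

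## 6. Proofs

### 6.1. Theorem 2.3

*Proof.* Normalize $\beta=1$ and $F^\star=0$. Write $F_i$, $g_i$, $\ell_i$ and $\|\cdot\|_i$ for the value, differential, linearization and pseudo-norm at $y_i$. Comparing $y_1$ with a minimizer $x^\star$ in (2) gives $F_1\le K/2$.

By (i′), we have $\ell_j\le F\le\ell_i+\frac12\|\cdot-y_i\|_i^2$ on $E$. Evaluating at $y_i-h/a_{ij}$ gives, for every $h\in E$,
$$\tfrac12\|h\|_i^2+a_{ij}\langle g_j-g_i,h\rangle\ge a_{ij}^2\big(\ell_j(y_i)-F_i\big). \tag{5}$$

Set
$$\psi_j(z)=\sum_{1\le i\le j}a_i\ell_i(z)+\frac12\sum_{1\le i<j}\|z-y_i\|_i^2,$$
so that $\psi_1=0$. Up to a constant, $\psi_j$ is the objective in (3) plus $\sum_{i<j}a_{ij}\langle g_j-g_i,\cdot\rangle$. That objective is quadratic and is minimized over $C$ at $z_j$. Hence, for $z=z_j+h\in C$,
$$\psi_j(z)\ge\psi_j(z_j)+\sum_{i<j}\Big[\tfrac12\|h\|_i^2+a_{ij}\langle g_j-g_i,h\rangle\Big].$$
We combine this with (5), the inequality $\psi_j\ge\psi_{j-1}+a_j\ell_j$ and the definition of $y_j$:
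$$\begin{aligned}\inf_C\psi_j-\inf_C\psi_{j-1}&\ge a_j\ell_j(z_j)+\sum_{i<j}a_{ij}^2\big(\ell_j(y_i)-F_i\big)\\&=a_jF_j+\sum_{i<j}a_{ij}^2(F_j-F_i).\end{aligned} \tag{6}$$
Let $n=k-1$. Summing over $2\le j\le n$ and using $\psi_n(x^\star)\le(n-1)K/2$, we get
$$\sum_{j=1}^n c_jF_j\le\frac{(n-1)K}2,\qquad c_j=a_j+\sum_{i<j}a_{ij}^2-\sum_{j<l\le n}a_{jl}^2 .$$

It remains to examine the coefficients. With $S_j=\sum_{p=1}^jp^{-2}$,
$$a_j=\frac j6(H_j-1),\qquad36\sum_{i<j}a_{ij}^2=j^2S_j-2jH_j+j,\qquad36\sum_{l>j}a_{jl}^2\le j^2S_j+j .$$
Thus $c_j\ge\frac j{18}(2H_j-3)\ge0$ for $j\ge2$, while $-1\le c_1\le0$. It follows that $\sum_{j=2}^nc_jF_j\le nK/2$. Moreover,
$$\sum_{j=2}^nc_j\ge\sum_{j=1}^nc_j=\sum_{j=1}^na_j=\frac{n(n+1)}{12}\Big(H_{n+1}-\frac32\Big).$$
Dividing the two bounds proves the claim. □

### 6.2. Theorem 2.4

Our three lower bounds use chains that reveal one link per query (Nemirovski & Yudin, 1983), with dead zones to handle randomization (Woodworth & Srebro, 2016). They share the following construction.

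Let $m\ge k+1$ and $N\ge2$. Let $\Theta\subset E=\mathbb R^{[N]^m}$ be the simplex of probability vectors on words of length $m$, and draw a secret word $s$ uniformly. For $x\in E$, let $x^{(l)}$ be its marginal on the first $l$ letters, and set $b_l(x)=x^{(l)}(s_1,\dots,s_l)$. On $\Theta$ we have $1\ge b_1\ge\dots\ge b_m\ge0$, and every such sequence occurs. For fixed $x\in\Theta$, Markov's inequality gives
$$\mathbb P\big(b_j(x)\ge\delta\mid s_1,\dots,s_{j-1}\big)\le1/(N\delta). \tag{7}$$

**Lemma 6.1.** *Suppose that each query $z$ and each $j\le k+1$ come with an event "$z$ is $j$-blind" with two properties. It fails with probability at most $\pi$ given $s_1,\dots,s_{j-1}$. On it, the answer to $z$ equals a fixed function $O_j(z,s_1,\dots,s_j)$. Then the output of any method with $k$ queries is $(k+1)$-blind with probability at least $1-(k+1)\pi$.*

*Proof.* Fix the random seed and run the method with $O_j$ answering its $j$-th query. Count the output as query $k+1$. The $j$-th query then depends only on $s_1,\dots,s_{j-1}$, so it is $j$-blind with probability at least $1-\pi$. When all these events hold, this run coincides with the true one. □

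*Proof of Theorem 2.4.* Take $C=\Theta$, $m=4k+7$ and $\delta=1/(m+1)$. Put $b_0=1$, $b_{m+1}=0$ and $p_l=b_l-b_{l+1}$. Define the convex function
$$F(x)=\max_{\xi_0\ge\dots\ge\xi_m\ge0}\ \sum_{l=0}^m\Big[\xi_l\big(p_l(x)-\delta\big)-\tfrac12\xi_l^2\Big].$$
Let $F^{[j]}$ be the same maximum with $\xi_l=0$ for $l\ge j$. It is a $1$-smooth function of $(p_0,\dots,p_{j-1})$ and involves only $s_1,\dots,s_j$.

**The metric** For $y\in C$, let $j=j(y)\le m+1$ be the first index with $b_j(y)<\delta$. Then $p_l(y)<\delta$ for $l\ge j$, so $F=F^{[j]}$ near $y$. For $h\in E$, write $h_l=b_l(h)$ for $1\le l\le m$, and $h_0=h_{m+1}=0$. Dropping the constraint $\xi_{j-1}\ge\xi_j$ gives
$$F(y+h)\le F^{[j]}(y+h)+\max_{\xi_j\ge\dots\ge\xi_m\ge0}\sum_{l\ge j}\Big[\xi_l(h_l-h_{l+1})-\tfrac12\xi_l^2\Big].$$
For $j<n\le m+1$, let $\pi_n=\xi_{n-1}-\xi_n\ge0$, with $\xi_{m+1}=0$. The linear part of the last sum equals $\sum_n\pi_n(h_j-h_n)$, and $\sum_{l\ge j}\xi_l^2\ge\sum_n(n-j)\pi_n^2$. The maximum is therefore at most $\frac12\sum_n(h_j-h_n)^2/(n-j)$. Since $|h_n|\le|h^{(n)}|_2$, condition (i′) holds with $\beta=1$ and
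$$\|h\|_y^2=\sum_{l<j}(h_l-h_{l+1})^2+2\sum_{n=j+1}^{m+1}\frac{h_j^2+|h^{(n)}|_2^2}{n-j},\qquad h^{(m+1)}:=0 .$$
Two probability vectors are at squared Euclidean distance at most $2$, so (ii) holds with $K=2+6H_m$. At points $y\notin C$, the Bregman bound also holds, with the form $\sum_l(h_l-h_{l+1})^2$.

**The error** Call $y$ $j$-blind if $b_j(y)<\delta$. In that case $j(y)\le j$, and the answer depends only on $y$ and $s_1,\dots,s_j$. By (7) and Lemma 6.1, the output satisfies $b_{k+1}(\hat x)<\delta$ with probability tending to $1$ as $N\to\infty$. On this event, optimizing over $\xi_0=\dots=\xi_k$ with the other $\xi_l$ equal to zero gives
$$F(\hat x)\ge\frac{(1-(k+2)\delta)^2}{2(k+1)}=\frac9{32(k+1)} .$$
On the other hand $F^\star=0$, attained where all $p_l=\delta$. For $k\ge3$ we have $k+1\le4k/3$ and $K\le2+6(H_k+\log\frac{19}3)\le13.2\,H_k$. The error thus exceeds $K/(63\,kH_k)$ on this event. Rescaling $F$ and the pseudo-norms gives arbitrary $\beta$ and $K$. □

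### 6.3. Theorem 2.5

*Proof.* The upper bound is that of (2). For the lower bound we use a weighted version of the squared norm on the simplex, the classical hard function for Frank–Wolfe (Jaggi, 2013), and hide its tail with cutoffs.

Fix $\vartheta\in(1/\kappa,1)$ and $m>k$. Below, $c$ denotes constants depending only on $\vartheta$ and $m$. Let $w_0=1$ and $w_l=(1-\vartheta)^l/\vartheta$ for $l\ge1$, so that $\sum_{l\le j}1/w_l=(1-\vartheta)^{-j}$. For $h=(h_0,\dots,h_m)$ and $j\ge1$, set
$$Q_j(h)=\sum_{l<j}w_l(h_l-h_{l+1})^2+w_jh_j^2,$$
$$D_j(h)=Q_{j+1}(h)-Q_j(h)=h_{j+1}\big[(w_j+w_{j+1})h_{j+1}-2w_jh_j\big].$$
Note that $D_j(h)\le0$ when $h_j\ge h_{j+1}\ge0$. The Cauchy–Schwarz inequality gives
$$Q_j(h)\ge(1-\vartheta)^j\ \text{ if }h_0=1,\qquad\quad Q_n(h)\ge\vartheta Q_j(h)\ \text{ if }h_0=0\text{ and }n\ge j. \tag{8}$$
For the second inequality, use $w_jh_j^2\le\frac{1-\vartheta}\vartheta\sum_{l<j}w_l(h_l-h_{l+1})^2$.

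**The function** Let $0<\eta<1/4$. Choose $0<\delta_1<\dots<\delta_m=\eta$ and, for $1\le l<m$, smooth nondecreasing functions $\rho_l$ such that
$$\rho_l=0\text{ on }(-\infty,\delta_l],\qquad\rho_l=1\text{ on }[\eta\delta_{l+1},\infty),\qquad|t\rho_l'(t)|,\ |t^2\rho_l''(t)|\le\eta .$$
They are built by downward induction, as slowly varying functions of $\log t$. With $\chi_l(b)=\rho_l(b_l)^2$, define
$$G_b(h)=Q_1(h)+\sum_{l=1}^{m-1}\chi_l(b)D_l(h),\qquad\Phi(b)=\tfrac12G_b(b).$$

Let $\Sigma=\{1=b_0\ge\dots\ge b_m\ge0\}$ and fix $b\in\Sigma$. Let $j$ be the first index with $\rho:=\rho_j(b_j)<1$. If there is none, put $j=m$ and $\rho=0$. If $j<m$, then $b_j<\eta\delta_{j+1}$, so $\chi_l(b)=0$ for $l>j$. Thus $G_b=(1-\rho^2)Q_j+\rho^2Q_{j+1}$, and for $h_0=0$,
$$\sum_{l\le j}h_l^2+\rho^2h_{j+1}^2\le c\,G_b(h). \tag{9}$$
Only $\chi_j$ can have nonzero derivatives at $b$, and they satisfy $b_j|\chi_j'|\le2\eta\rho$ and $b_j^2|\chi_j''|\le4\eta$. Also $|D_j(b)|\le cb_j^2$ and $|\nabla D_j(b)|\le cb_j$. By (9),
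$$\big|h^\top\nabla^2\Phi(b)h-G_b(h)\big|\le c\eta\,G_b(h)\qquad\text{when }h_0=0. \tag{10}$$

**Comparison along a segment** Let $b+h\in\Sigma$, $t\in[0,1)$, $b'=b+th$ and $T=1+\log\frac1{1-t}$. We claim that
$$(\vartheta-c\sqrt\eta\,T^2)\,G_b(h)\le G_{b'}(h)\le(1+c\sqrt\eta\,T^2)\,G_b(h). \tag{11}$$
Since $b_l'\ge(1-t)b_l$, we have $\chi_l(b')\ge\chi_l(b)-2\eta T$ for all $l$. By (9), $G_{b'}(h)$ therefore differs by at most $c\eta TG_b(h)$ from
$$B=Q_j(h)+\sum_{l\ge j}\chi_l(b')D_l(h).$$
If $j=m$, then $B=G_b(h)$. Otherwise there are two cases.

*Case 1: $h_j\le b_j/\sqrt\eta$.* If $b_j=0$, then $h_l=0$ for $l\ge j$ and $B=G_b(h)$. If $b_j>0$, both $b_j'$ and $|h_{j+1}|$ are at most $2b_j/\sqrt\eta<\delta_{j+1}$. With $\tilde\rho=\rho_j(b_j')$, it follows that $B-G_b(h)=(\tilde\rho^2-\rho^2)D_j(h)$. Since $h_j/b_j\ge-1$,
$$|\tilde\rho-\rho|\le\eta\,|\log(1+th_j/b_j)|\le\eta T|h_j|/b_j ,$$
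and so $|\tilde\rho-\rho|\,|h_{j+1}|\le2\sqrt\eta\,T|h_j|$. By (9),
$$|B-G_b(h)|\le c\,|\tilde\rho-\rho|\,|h_{j+1}|\,(\rho+\tilde\rho)(|h_j|+|h_{j+1}|)\le c\sqrt\eta\,T^2G_b(h).$$

*Case 2: $h_j>b_j/\sqrt\eta$.* The sequence $(h_l)_{l\ge j}$ is within $\sqrt\eta\,h_j$ of $(b_l+h_l)_{l\ge j}$, which is nonincreasing with values in $[0,2h_j]$. Hence, for $l\ge j$, we have $|D_l(h)|\le cG_b(h)$ and $D_l(h)\le c\sqrt\eta\,G_b(h)$. It follows that
$$B-G_b(h)=\sum_{l\ge j}\big(\chi_l(b')-\chi_l(b)\big)D_l(h)\le c\sqrt\eta\,TG_b(h).$$
In the other direction, $\chi_l(b')$ is nonincreasing in $l$, so $B$ is a convex combination of the $Q_n(h)$ with $n\ge j$. By (8), $B\ge\vartheta Q_j(h)\ge(\vartheta-c\sqrt\eta)G_b(h)$. This proves (11).

Taylor's formula with (10) and (11) now gives
$$(\vartheta-c\sqrt\eta)\,G_b(h)\le2\Delta_\Phi(b+h,b)\le(1+c\sqrt\eta)\,G_b(h).$$
Take $C=\Theta$ and $F(x)=\Phi(1,b_1(x),\dots,b_m(x))$. Let $\|h\|_y^2$ be a suitable constant multiple of $G_{b(y)}(0,b_1(h),\dots,b_m(h))$. Since $\vartheta>1/\kappa$, conditions (i) and (iii) hold for small $\eta$.

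**The error** Call $y$ $j$-blind if $b_j(y)<\delta_1$. Then the $\chi_l$ with $l\ge j$ vanish near $y$, so Lemma 6.1 applies. If $\hat x$ is $(k+1)$-blind, $2F(\hat x)$ is a convex combination of the $Q_n(b(\hat x))$ with $n\le k+1$, and $|D_k(b(\hat x))|\le c\eta$. By (8),
$$2F(\hat x)\ge(1-\vartheta)^k-c\eta .$$
The minimum $(1-\vartheta)^m$ of $Q_m$ on $\Sigma$ is attained at a point with $b_m=\vartheta$. Hence $0\le2F^\star\le(1-\vartheta)^m$ once $\eta<\vartheta$. For the uniform vector $x_0$, $2F(x_0)\to1$ as $N\to\infty$. We conclude by letting, in this order, $N\to\infty$, $\eta\to0$, $m\to\infty$ and $\vartheta\to1/\kappa$. □

### 6.4. Proposition 3.2

*Proof.* Put $X=P/w$ and minimize pointwise, first in $X$ and then in $v$ and $w$. By Assumption 3.1, the minimum is $-J(f)$, attained at
$$X=\nabla f^*,\qquad v=(\phi^*)'(f-q),\qquad w=(\phi^*)'(f^*-q).$$
The map $\nabla f^*$ is measurable, as the pointwise limit of $\nabla(f+\epsilon q)^*$ when $\epsilon\to0$. The Bregman bounds are immediate in the balanced case.

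In the unbalanced case, write $\delta P=P'-P$ and $\delta w=w'-w$. A direct expansion shows that the Bregman divergence of $(w,P)\mapsto wf(P/w)$ equals $w'\Delta_f(X',X)$. Moreover $w'(X'-X)=\delta P-X\delta w$. Twice the divergence of the $\nu$-integrand therefore lies between
$$\frac\lambda{w_+}|\delta P-X\delta w|^2+\sigma_-\delta w^2\qquad\text{and}\qquad\frac M{w_-}|\delta P-X\delta w|^2+\sigma_+\delta w^2 .$$
Since $|X|\le r$, the right-hand expression is at most $\frac{2M}{w_-}(|\delta P|^2+\varrho^2\delta w^2)$. The lower bound follows from
$$|\delta P|^2+\varrho^2\delta w^2\le2|\delta P-X\delta w|^2+3\varrho^2\delta w^2 .$$
For the $\mu$-integrand, use $\alpha\varrho^2\le\sigma_-\le\sigma_+\le\beta\varrho^2$. □

### 6.5. Theorem 3.3

*Proof.* We have $A_k\ge k^2/(4\beta)$, and $a=A_{k+1}-A_k$ satisfies
$$\beta a^2\le A_{k+1}(1+\alpha A_k). \tag{12}$$
For $\alpha>0$, this amounts to $\frac12\sinh((2k+1)\zeta)\le\sinh((k+1)\zeta)\cosh(k\zeta)$. For $\alpha=0$, it amounts to $k+\frac12\le k+1$.

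**A saddle point** Let $\Psi(f,U)=A_k\ell_f(Z_k)+\psi^f(U)$. It is affine in $f$. It is also continuous in $f$ by dominated convergence, because locally uniform convergence in $C$ entails pointwise convergence of gradients. Hence $\min_U\Psi(\cdot,U)$ is upper semicontinuous, and the maximizer $f=f_{k+1}$ exists.

For $g\in C$ and $t\in(0,1]$, let $U^t$ minimize $\Psi((1-t)f+tg,\cdot)$ over $\mathcal Z$. Then
$$(1-t)\Psi(f,U^t)+t\Psi(g,U^t)\le\Psi(f,U_{k+1})\le\Psi(f,U^t),$$
so $\Psi(g,U^t)\le\Psi(f,U_{k+1})$. The point $U^t$ is the projection onto $\mathcal Z$ of a point depending affinely on $t$, so it tends to $U_{k+1}$ as $t\to0$. In the limit we obtain
$$\ell_g(Z_{k+1})\le\ell_f(Z_{k+1})\qquad\text{for all }g\in C. \tag{13}$$

**The estimate sequence** We show by induction that $\min_{\mathcal Z}\psi_k\ge A_k\Lambda_g(Z_k)$ for all $g\in C$. This holds for $k=0$. The function $\psi_k$ is $(1+\alpha A_k)$-strongly convex, and $Z_{k+1}-V_k=\frac a{A_{k+1}}(U_{k+1}-U_k)$. Using the induction hypothesis with $\Lambda_f\ge\ell_f$, then (12) and (13), we get
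$$\begin{aligned}\psi_{k+1}(U_{k+1})&\ge A_k\ell_f(Z_k)+a\ell_f(U_{k+1})+\tfrac{1+\alpha A_k}2\|U_{k+1}-U_k\|^2\\&\ge A_{k+1}\Big[\ell_g(Z_{k+1})+\tfrac\beta2\|Z_{k+1}-V_k\|^2\Big]\ \ge\ A_{k+1}\Lambda_g(Z_{k+1}).\end{aligned}$$
In particular $\min_{\mathcal Z}\psi_k\ge-A_kJ^\star$. By Proposition 3.2, $\psi_k\le\psi_0+A_k\Lambda_{\bar f_k}$ on $\mathcal Z$. Write $e(f)=J(f)-J^\star$. Evaluating at $Z_{\bar f_k}$ gives
$$e(\bar f_k)\le\frac{\|Z_{\bar f_k}-Z_0\|^2}{2A_k}, \tag{14}$$
which proves the first claim.

**The linear rate** For $f,g\in C$, strong convexity gives
$$-J^\star\ge\min_{\mathcal Z}\tfrac12(\Lambda_f+\Lambda_g)\ge-\tfrac12\big(J(f)+J(g)\big)+\tfrac\alpha8\|Z_f-Z_g\|^2 .$$
Inserting this in (14) yields $(\sinh^2(k\zeta)-2)\,e(\bar f_k)\le2e(f_0)$. By concavity of $\operatorname{arsinh}$, we have $2\zeta\ge2\operatorname{arsinh}(1/2)/\sqrt\kappa\ge0.9/\sqrt\kappa$. For $k\ge4\sqrt\kappa$ this gives $e^{2k\zeta}\ge20$, and so
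$$\sinh^2(k\zeta)-2\ge\frac{e^{2k\zeta}-10}4\ge\frac{e^{2k\zeta}}8 .$$
The second claim follows. □

### 6.6. Theorem 4.2

*Proof.* **Upper bound** Run (2) for $\lceil k/2\rceil$ queries, with $\beta=1/\lambda$ and $K=4L^2$. This gives $f_0\in C$ with error at most $16L^2/(\lambda k)$, which suffices when $k\le11\sqrt\kappa$. Otherwise, spend one query to obtain $Z_{f_0}$. At least $(k-3)/2\ge4\sqrt\kappa$ queries remain. Use them for (4) and apply Theorem 3.3.

**The hard instance** Let $m\ge k+2$ and $\delta>0$, and take $\Theta$, $s$ and $b_l$ as in Section 6.2. Let $\mu=\nu$ be the Dirac mass at $0\in\mathbb R^{m\times N}$, so that $J(f)=f(0)-\min f$. Put $M'=(M-\lambda)/4$. Let $t_l(x)=x_{l,s_l}$ for $l\ge1$, and let $t_0$ be the constant $\tau=L/\lambda+L/M'$. For $1\le n\le m$, define a Lipschitz variant of Nesterov's chain:
$$g_n(x)=\max_{L\ge\xi_1\ge\dots\ge\xi_n\ge0}\ \sum_{l=1}^n\Big[\xi_l(t_{l-1}-t_l-\delta)-\frac{\xi_l^2}{2M'}\Big].$$
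This function is convex, $4M'$-smooth and nondecreasing in $n$. Its derivative in $t_l$ is $\xi_{l+1}-\xi_l\in[-L,0]$, where $\xi$ is the maximizer extended by zero. The absolute values of these derivatives sum to $\xi_1\le L$, so $g_n$ is $L$-Lipschitz. The value $g_n(0)$ depends neither on $n$ nor on $s$.

For a word $u$, let $n(u)$ be the length of its common prefix with $s$, or $1$ if that length is $0$. Set $f_u=\lambda q+g_{n(u)}$.

**Blind queries** Let $j\ge2$. Call a point $x\in B_r$ $j$-blind if $|t_l(x)|<\delta/2$ for all $l\ge j$. Given $s_1,\dots,s_{j-1}$, this fails with probability at most $4mr^2/(N\delta^2)$. Near such a point the coefficient of $\xi_l$ is negative for $l>j$. Hence $f_u$ coincides there with $f_u^{[j]}=\lambda q+g_{\min(n(u),j)}$, which depends only on $s_1,\dots,s_j$.

Call $\theta\in\Theta$ $j$-blind if $b_j(\theta)<\lambda\delta/(2L)$. At $x=\nabla f_\theta^*(0)$, the condition $\nabla f_\theta(x)=0$ gives $0\le\lambda t_l(x)\le Lb_l(\theta)$ for $l\ge2$. So $x$ is $j$-blind whenever $\theta$ is. By convexity, $x$ is then also the minimizer of $\sum_u\theta_uf_u^{[j]}$.

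For both kinds of blind query, the answer is thus that of the family $(f_u^{[j]})_u$. Reveal $s_1$ to the method and apply Lemma 6.1 to $(s_2,\dots,s_m)$. The output $\hat\theta$ is $(k+2)$-blind with probability tending to $1$ as $N\to\infty$.

**The error** Let $v_n=\min(\lambda q+g_n)$, and let $x^\circ$ attain $v_{k+1}$. Since $|x^\circ|\le L/\lambda$ and the $g_n$ agree at $0$, we have $g_n(x^\circ)\le g_{k+1}(x^\circ)+2L^2/\lambda$ for every $n$. For $n\le k+1$ we have $g_n\le g_{k+1}$. A $(k+2)$-blind output therefore satisfies $\min f_{\hat\theta}\le v_{k+1}+L\delta$. Comparing with $f_s$ gives
$$J(f_{\hat\theta})-J^\star\ge v_m-v_{k+1}-L\delta .$$

Exchanging minimum and maximum shows that $v_n$ is within $mL\delta$ of
$$\max_{L\ge\xi_1\ge\dots\ge\xi_n\ge\xi_{n+1}=0}\ \tau\xi_1-\frac1{2\lambda}\sum_{l=1}^n\Big[(\xi_l-\xi_{l+1})^2+\frac\lambda{M'}\xi_l^2\Big].$$
Define $\gamma>0$ by $2\cosh\gamma-2=\lambda/M'$, that is, $e^\gamma=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. For fixed $\xi_1$, the sum is minimized by
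$$\xi_l=\xi_1\frac{\sinh((n+1-l)\gamma)}{\sinh(n\gamma)},$$
which is feasible. By summation by parts, its value is $\epsilon_n\xi_1^2$ with $\epsilon_n=\cosh\gamma-1+\sinh\gamma\coth(n\gamma)$. Since $\tau=L\epsilon_1/\lambda\ge L\epsilon_n/\lambda$, the best choice is $\xi_1=L$, and the maximum equals $\tau L-L^2\epsilon_n/(2\lambda)$.

Letting $N\to\infty$, then $\delta\to0$, then $m\to\infty$, we obtain
$$\mathcal E_k\ge\frac{L^2}\lambda\,\frac{\sinh\gamma}{e^{2(k+1)\gamma}-1}\ge\frac{L^2}{2\lambda(k+1)}\,e^{-2(k+1)\gamma}.\qquad\square$$

## 7. Additional results

The harmonic weights of (3) also improve the linear rate when the upper Bregman bound is global.

**Proposition 7.1.** *Suppose Assumption 2.1 (i′) and (iii) hold with $\kappa\ge2$. Let $n$ be the least integer with $nH_n\ge5\kappa$, so that $n=O(\kappa/\log\kappa)$. There is a method using one query per iteration whose iterates satisfy*
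$$F(y_k)-F^\star\le14\,n\kappa\,e^{-k/n}\big(F(y_0)-F^\star\big).$$

*Proof.* We keep the normalization and notation of Section 6.1. Let $y_i=y_0$ for $-n<i\le0$, and let $a_i=e^{i/n}$ for $i>-n$. For $j\ge1$, set $a_{ij}=a_j/((j-i)H_n)$ if $j-n\le i<j$, and $a_{ij}=0$ otherwise. Then $\sum_ia_{ij}=a_j$.

Run (3) for $j\ge1$, with sums over $-n<i<j$ and two changes. Multiply $\|\cdot\|_i^2$ by $a_i/\kappa$, and replace $a_{ij}^2$ by $\omega_{ij}=\kappa a_{ij}^2/a_i$. Modify $\psi_j$ in the same way for $j\ge1$, and set
$$\psi_0=\sum_{-n<i\le0}a_i\Big(\ell_0+\frac1{2\kappa}\|\cdot-y_0\|_0^2\Big).$$
Inequality (5) is valid with any positive number in place of $a_{ij}$. Applying it with $\kappa a_{ij}/a_i$ shows that (6) holds with $\omega_{ij}$ in place of $a_{ij}^2$.

By (iii), $\psi_k(x^\star)\le0$. For $z\in C$, bounding $F(y_0+(z-y_0)/\kappa)\ge0$ from above by (i′) gives $\psi_0(z)\ge-n\kappa F_0$. Summing (6) therefore yields
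$$\sum_{j=1}^k\Big[a_jF_j+\sum_{i<j}\omega_{ij}(F_j-F_i)\Big]\le n\kappa F_0 .$$
For $j\ge1$, since $e^{2t}-e^t\le5t$ on $[0,1]$,
$$\sum_{l>j}\omega_{jl}-\sum_{i<j}\omega_{ij}=\frac{\kappa a_j}{H_n^2}\sum_{p=1}^n\frac{e^{2p/n}-e^{p/n}}{p^2}\le\frac{5\kappa a_j}{nH_n}\le a_j .$$
So each of $F_1,\dots,F_{k-1}$ has a nonnegative coefficient in the sum, and $F_k$ has a coefficient at least $e^{k/n}$. Each of the $n$ indices $i\le0$ contributes at least $-\kappa e^2\frac{\pi^2}6F_0\ge-13\kappa F_0$. Hence $e^{k/n}F_k\le14\,n\kappa F_0$. □
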